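# Model Projection in Batches: A Phase Transition and the Price of Statistical Parity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model projection is information projection with the input distribution held fixed. We ask whether it tensorizes: is correcting a classifier on $n$ independent inputs at once $n$ times as costly as correcting it on one? For KL-divergence it is. For cross-entropy and the other admissible power divergences it is strictly cheaper, unless the two projections already coincide, and we give a single-letter formula for the rate. The total gap between model and information projection vanishes exponentially, stays of constant order, or grows linearly, according to the sign of an explicit quantity. For cross-entropy it always vanishes. As an application, we show that the per-person price of statistical parity in a batch is the growth rate of a log-optimal portfolio. Exact parity corresponds to portfolios with short selling, and every fixed positive tolerance to portfolios without it.**

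## I. Introduction

The information projection of a distribution onto a convex set is the member of that set closest to it in a given divergence [1], [2]. Alghamdi et al. [3] introduced a version for classifiers, called *model projection*, which unifies and extends several fairness interventions [4]–[6]. They observed that it is an information projection in which the input marginal may not move, and that this restriction changes the dual problem [3, Sec. II-C and Remark 2].

We ask whether the cost of this restriction persists when many inputs are classified together. A batch classifier sees $n$ independent inputs and returns a joint distribution for their $n$ labels. For information projection batching gains nothing, because the projection of a product is the product of the projections. To our knowledge, the question has not been raised for model projection.

The answer depends sharply on the divergence. With KL-divergence, the choice in [5], batching is again useless. With cross-entropy, the choice in [4], it removes the entire cost of fixing the marginal. The two optimal values differ by an exponentially small amount *before* division by $n$, although the marginal and the constraints hold exactly. A phase transition separates these behaviors within the family of power divergences.

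For statistical parity, the resulting price per person has a closed form, and it can be an arbitrarily small fraction of the price for a single individual. It can also be discontinuous at tolerance zero. The proofs are in the Appendix.

**Notation.** Let $[c]=\{1,\dots,c\}$ and $\mathcal Z=\mathcal X\times[c]$, with elements $z=(x,j)$. The probability simplex in $\mathbb R^c$ is $\mathbf\Delta_c$. For a law $Q$ on $\mathcal Z$ or $\mathcal Z^n$, the input and label marginals are $Q_X$ and $Q_Y$. Product laws are written $Q^n$. A law is *positive* if it has full support. Logarithms are natural, $D$ is KL-divergence, and $T_R\subset\mathcal Z^n$ is the set of sequences with empirical distribution (type) $R$.

## II. Batch Projection Formulation

We first recall the two projections and then define their batch versions. The set $\mathcal X$ is finite until Section IV-B.

### A. Information and Model Projection

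Fix an input distribution $P_X$ and a reference classifier $\mathbf y:\mathcal X\to\mathbf\Delta_c$, and put $P(x,j)=P_X(x)\mathbf y_j(x)$. We call a law on $\mathcal Z^n$ a *model* if its input marginal is $P_X^n$. Models are thus the same as classifiers from $\mathcal X^n$ to $[c]^n$.

Model projection minimizes $\mathbb E[D_f(\mathbf h(X)\|\mathbf y(X))]$ over feasible classifiers $\mathbf h$, and the theory in [3] requires $f'(0^+)=-\infty$. The power divergences meeting this requirement are KL-divergence, $f(t)=t\log t$, and

$$f_\rho(t)=\frac{t^{1-\rho}-1}{\rho(\rho-1)}\quad(\rho>0,\ \rho\ne1),\qquad f_1(t)=-\log t. \tag{1}$$

Cross-entropy is $\rho=1$, and KL-divergence is the limit $\rho\to0$. With $Q=P_X\mathbf h$, the objective for $f_\rho$ is an increasing function of the Rényi divergence

$$D_\rho(P\|Q)=\frac1{\rho-1}\log\sum_zP(z)^\rho Q(z)^{1-\rho},\qquad D_1=D. \tag{2}$$

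We use this scale because it is additive on products.

### B. Batch Projection: Problem Setup

**Definition 1.** Given sets $\mathscr C_n$ of feasible laws on $\mathcal Z^n$, with $\mathscr C=\mathscr C_1$, the values of information projection and model projection are

$$J_n=\min_{H\in\mathscr C_n}D_\rho(P^n\|H),\qquad M_n=\min_{H\in\mathscr C_n,\ H_X=P_X^n}D_\rho(P^n\|H). \tag{3}$$

A constraint can be extended to batches in several ways. Our results cover the following three.

*a) Linear inequalities.* As in [3], let $\mathscr C=\{Q:\sum_{x,j}Q(x,j)\mathbf G_{j,:}(x)\le\mathbf 0\}$ for a matrix-valued function $\mathbf G$, and suppose that a positive model satisfies the inequalities strictly. Let $\mathscr C_n$ be the convex hull of the laws under which, in some ordering of the coordinates, the conditional law of each coordinate given its predecessors lies in $\mathscr C$.

*b) Linear equalities.* Let $B$ be a positive model, and let $\mathbf F:\mathcal Z\to\mathbb R^k$ have the constant function in the span of its coordinates. Set

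$$\mathscr C_n=\{H:\mathbb E_H[\mathbf F(Z_1)\otimes\cdots\otimes\mathbf F(Z_n)]=(\mathbb E_B\mathbf F)^{\otimes n}\}. \tag{4}$$

*c) Independence.* Let $S\in[d]$ be jointly distributed with $X$, with $P_S$ positive, and put $\mathbf r_s(x)=P_{S|X}(s|x)/P_S(s)$. Set

$$\mathscr C_n=\Big\{H:\sum_{x^n}H(x^n,j^n)\prod_i\mathbf r_{s_i}(x_i)=H_Y(j^n)\ \text{ for all }s^n,j^n\Big\}. \tag{5}$$

A model belongs to this set exactly when its output is independent of $S^n$.

### C. Connection with Earlier Work

Call $g:\mathcal Z\to[0,\infty)$ a *test* if $\mathbb E_Qg\le1$ for every $Q\in\mathscr C$. Tests are also known as e-variables, and their duality with projections is established in [7], [8]. Fang, Fawzi, and Fawzi [9] show that classical relative entropy to a sequence of convex sets is additive when both the sets and their tests are closed under products. See also [10] for adaptively generated laws. The identity $J_n=nJ_1$ below is an instance of this known principle. The principle does not apply to the sets of feasible models, and Theorem 2 shows that its conclusion fails for them.

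A marginal is also held fixed in partially smoothed information measures [11], whose strong converse exponents are computed in [12]. That optimization runs over a ball of approximations, so atypical sequences can be discarded. Discarding sequences generally destroys an exact constraint such as (4) or (5), and this is the main difficulty here.

Constraint (5) is perfect privacy [13], [14], where utility is usually measured by mutual information with a freely chosen output. Here the output alphabet and the reference classifier are prescribed.

## III. Batch Projection Theory

We use only the following properties of the constraints and the reference.

**Assumption I:**

(a) $\mathcal X$ is finite and $P_X$ is positive. Each $\mathscr C_n$ is compact, convex, and invariant under permutations of coordinates, and $\mathscr C$ contains a positive law.

(b) $\mathbb E_H\prod_ig_i(Z_i)\le1$ for all $H\in\mathscr C_n$ and all tests $g_1,\dots,g_n$.

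(c) There is $p\in(0,1)$ with the following property. Every $Q\in\mathscr C$ has a *companion* $Q'\in\mathscr C$ such that $pQ+(1-p)Q'$ is a model, and $\mathscr C_n$ contains every law $\prod_kH_k(z_k|z^{k-1})$ whose factors $H_k(\cdot|z^{k-1})$ all lie on the segment $[Q,Q']$.

(d) $P$ is positive.

**Lemma 1.** *If $P_X$ is positive, each family in Section II-B satisfies Assumption I-(a)–(c).*

Under Assumption I the minimizer $Q^*$ defining $J_1$ is unique and positive. Define a law $R^*$ and a number $\Gamma$ by

$$R^*\propto P^\rho(Q^*)^{1-\rho},\qquad\Gamma=D(R^*\|Q^*)-D(R^*_X\|P_X). \tag{6}$$

**Theorem 1.** *Under Assumption I, $J_n=nJ_1$. If $Q^*$ is a model, then $M_n=J_n$ for all $n$. Otherwise, as $n\to\infty$,*

$$M_n-J_n=\begin{cases}e^{-\Theta(n)},&\Gamma>0,\\ \Theta(1),&\Gamma=0,\\ \Theta(n),&\Gamma<0,\end{cases} \tag{7}$$

*and $\Gamma>0$ whenever $\rho\ge1$.*

The sequences that determine $J_n$ have type near $R^*$. The sign of $\Gamma$ records whether $(Q^*)^n$ gives them less mass than the input marginal has available.

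**Remark 1.** If the minimizer of $D(Q\|P)$ over $\mathscr C$ is not a model, then $\Gamma<0$ for small $\rho$, and all three cases of (7) occur as $\rho$ ranges over $(0,1)$.

To describe the rate in every case, let

$$\Psi(R)=\min_{Q\in\mathscr C}D(R\|Q),\qquad\Phi(R)=\max\{\Psi(R),\,D(R_X\|P_X)\}. \tag{8}$$

**Theorem 2.** *Under Assumption I, $M_n=nM_\infty+O(\log n)$, where*

$$M_\infty=\begin{cases}J_1,&\rho\ge1,\\ \min_R\big\{\Phi(R)+\frac{\rho}{1-\rho}D(R\|P)\big\},&0<\rho<1,\end{cases} \tag{9}$$

*and $R$ ranges over all laws on $\mathcal Z$. Moreover, $M_\infty<M_1$ unless $M_1=J_1$. If the objective in (3) is replaced by $D(H\|P^n)$, then $M_n=nM_1$ for every $n$.*

Thus KL-divergence is the only admissible power divergence for which model projection always tensorizes. Formula (9) comes from the following description of what feasible models can do, which does not involve $\mathbf y$ or $\rho$.

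**Theorem 3.** *Under Assumption I-(a)–(c), every model $H\in\mathscr C_n$ satisfies $H(T_R)\le e^{-n\Phi(R)}$ for every type $R$. Conversely, there is a constant $C$ such that, for each $n\ge2$, one permutation-invariant model $H^\circ\in\mathscr C_n$ satisfies*

$$H^\circ(T_R)\ge n^{-C}e^{-n\Phi(R)}\quad\text{for every type }R. \tag{10}$$

Feasibility limits the probability of a type, and so does the input marginal. Theorem 3 says that imposing both costs only the larger of the two exponents.

**Remark 2.** The same $H^\circ$ attains $M_n$ up to $O(\log n)$ for every $\rho>0$ and every positive reference classifier.

## IV. Application to Fair Machine Learning

Let $(S_i,X_i,Y_i)$, $i\in[n]$, be independent copies of a sensitive attribute $S\in[d]$, an input $X$, and a true label $Y\in[c]$. Take $\mathbf y=P_{Y|X}$. A batch classifier $h$ draws $\widehat Y^n$ from $h(\cdot|X^n)$. As in [3], the joint distribution is known and $S$ need not be an input.

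### A. Fairness Criteria for Batches

Suppose that a positive classifier $\mathbf h$ satisfies any of the criteria in [3, Table 1]: statistical parity, equalized odds, or overall accuracy equality. In (4), take $B=P_X\mathbf h$ and

$$\mathbf F_{(s,y,j')}(x,j)=P_{S,Y|X}(s,y|x)\,1\{j=j'\}.$$

The feasible batch classifiers are those whose records $(S_i,Y_i,\widehat Y_i)$ are independent and distributed as under $\mathbf h$. No audit of these records can distinguish them from $\mathbf h$, and Theorems 1–3 apply to them.

Alternatively, the statistical parity criterion of [3] can be applied to the batch as a whole:

$$\big|\Pr(\widehat Y^n=j^n\mid S^n=s^n)-\Pr(\widehat Y^n=j^n)\big|\le\alpha\Pr(\widehat Y^n=j^n)\quad\text{for all }s^n,j^n. \tag{11}$$

For $\alpha=0$ this is (5). We now compute the price of (11).

### B. The Price of Statistical Parity

Here $\mathcal X$ is any measurable space, and $\mathbf y$ may have zero entries. Let

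$$M_n(\alpha)=\inf_{h\text{ satisfying (11)}}\mathbb E\log\frac{\prod_i\mathbf y_{Y_i}(X_i)}{h(Y^n|X^n)} \tag{12}$$

be the least excess cross-entropy.

Consider a market with one asset per group, in which asset $s$ returns $\mathbf r_s(X)$. A portfolio is a vector $\mathbf b\in\mathbb R^d$ whose entries sum to one. Let $\mathcal B$ be the set of portfolios with $\langle\mathbf b,\mathbf r(X)\rangle\ge0$ almost surely. Negative entries, which are short sales, are allowed. The optimal growth rates with side information $Y$, in the sense of [15], [16], are

$$\omega_+=\max_{\mathbf b_1,\dots,\mathbf b_c\in\mathbf\Delta_d}\mathbb E\log\langle\mathbf b_Y,\mathbf r(X)\rangle,\qquad\omega_\pm=\sup_{\mathbf b_1,\dots,\mathbf b_c\in\mathcal B}\mathbb E\log\langle\mathbf b_Y,\mathbf r(X)\rangle. \tag{13}$$

**Theorem 4.** *(i) $M_n(0)/n\to\omega_\pm$. If $\mathcal X$ is finite and $P$ is positive, then $0\le M_n(0)-n\omega_\pm\le e^{-\Omega(n)}$.*

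*(ii) For every $\alpha>0$ and every $n$,*

$$-\log(1+\alpha)\le M_n(\alpha)-n\omega_+\le\log(2+4/\alpha). \tag{14}$$

*(iii) There is $\beta<\infty$, depending only on $P_{S,X}$, such that $M_n(\alpha)\ge n\omega_\pm-\log(1+\alpha\beta^n)$ for all $\alpha\ge0$ and all $n$.*

The price per person is therefore $\omega_+$ for every fixed or subexponentially decreasing positive tolerance. It is $\omega_\pm$ once $\alpha\le\beta^{-n}$.

If $S$ is a function of $X$, short sales are impossible and both rates equal $I(S;Y)$. If $\mathcal X$ is finite and the vectors $\mathbf r(x)$ are linearly independent, then $\omega_\pm=I(X;Y)$. This agrees with the known fact that perfect privacy then permits no informative output [14].

**Example 1.** Let $a\ge2$, and let $X$ be symmetric on $\{\pm1,\pm a\}$ with $\Pr(|X|=a)=a^{-2}$. Let $Y=\operatorname{sign}X$, and let $S\in\{\pm1\}$ satisfy $\mathbb E[S|X]=X/(2a)$. A portfolio returns $1+tX$, with $|t|\le1/(2a)$ without short sales and $|t|\le1/a$ with them. Hence

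$$\omega_+=\mathbb E\log\Big(1+\frac{|X|}{2a}\Big)<\omega_\pm=\mathbb E\log\Big(1+\frac{|X|}{a}\Big)\le\frac2a.$$

For one individual, exact parity forces $\mathbb E[\widehat YX]=0$, so $\mathbb E[\widehat YY]=\mathbb E[\widehat YY(1-|X|)]\le1/a$. The accuracy is at most $(1+1/a)/2$, and Jensen's inequality gives $M_1(0)\ge\log2-1/a$. As $a\to\infty$, parity for one person costs almost the whole predictive value of $X$, while its price per person in a large batch tends to zero.

### C. Interpretation and Limitations

The gain from batching is a gain in likelihood. In Example 1, a jointly fair classifier can be correct on all $n$ individuals with probability at least $e^{-2n/a-o(n)}$. Separately applied fair classifiers achieve at most $((1+1/a)/2)^n$.

Expected accuracy per person cannot improve, since each coordinate of a feasible batch model is itself a feasible model. In fact, under exact parity and $\Gamma>0$, the nearly optimal model constructed for Theorem 1 is exponentially close in total variation to one that ignores its input. Nearly optimal cross-entropy on a large product label space thus gives no guarantee about typical sampled decisions.

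We do not determine the exponent in the first case of (7), the price at intermediate exponential tolerances, or the price of equalized odds applied to the batch as a whole.

## Appendix

We state two constructions of feasible models and derive Theorems 3, 1, and 2 from them. We then prove the constructions, Lemma 1, and Theorem 4.

### A. Notation and Preliminaries

We use the standard facts [17, Ch. 11] that there are at most $(n+1)^{|\mathcal Z|}$ types and that

$$(n+1)^{-|\mathcal Z|}e^{-nD(R\|Q)}\le Q^n(T_R)\le e^{-nD(R\|Q)}. \tag{15}$$

For positive $P$ and $Q$, let $R_Q\propto P^\rho Q^{1-\rho}$. Expanding $\log R_Q$ gives the familiar identity (cf. [18])

$$D(R\|Q)+\frac\rho{1-\rho}D(R\|P)=D_\rho(P\|Q)+\frac{D(R\|R_Q)}{1-\rho},\qquad\rho\ne1. \tag{16}$$

Applying Assumption I-(c) to a positive member of $\mathscr C$ produces a positive feasible model. Since $f_\rho$ is strictly convex and $f_\rho'(0^+)=-\infty$, the minimizers defining $J_1$ and $M_1$ are unique and positive. Differentiating along segments of $\mathscr C$ gives two optimality conditions.

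- **(O1)** A positive $Q\in\mathscr C$ equals $Q^*$ if and only if $R_Q/Q$ is a test.
- **(O2)** If $Q\in\mathscr C$ attains $\Psi(R)$, then $R/Q$, set to zero off the support of $R$, is a test.

Now fix $Q\in\mathscr C$, its companion $Q'$, a positive model $W$ on $\mathcal Z$ (not necessarily feasible), and $K\ge1$. Put

$$B=pQ+(1-p)Q',\quad\lambda=\frac QW,\quad\bar\lambda=\max_z\lambda(z)\ge1,\quad\theta=\frac p{K\bar\lambda},\quad\varepsilon=\frac{\bar\lambda}{pK}. \tag{17}$$

For any string, let $\Lambda$ be the product of $\lambda$ over its entries.

Call a law on $\mathcal Z^m$ *adaptive* if its successive conditional laws can be chosen in $[Q,Q']$. Mixtures of adaptive laws are adaptive, and adaptive laws belong to $\mathscr C_m$.

The *stopped law* $\widetilde Q$ on $\mathcal Z^m$ draws $z_k$ from $Q$ if $\Lambda(z^l)\le K$ for all $l<k$, and from $B$ otherwise. It is adaptive. Call a string *unstopped* if all its prefixes have $\Lambda\le K$. On unstopped strings, $\widetilde Q=Q^m$.

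**Lemma 2.** *There is an adaptive law $N$ on $\mathcal Z^m$ such that $\theta\widetilde Q+(1-\theta)N$ is a model.*

The next lemma removes the loss of the factor $\theta$. Let $A\subset[n]$ contain each index independently with probability $p$, and define

$$V(z^n)=\Pr\nolimits_A\big(\Lambda(z_A)\le K^{-2}\text{ and }z_{A^c}\text{ is unstopped}\big), \tag{18}$$

where substrings are read in increasing order.

**Lemma 3.** *There is a model $H\in\mathscr C_n$ such that $H(z^n)\ge Q^n(z^n)V(z^n)/(1+\varepsilon)$ for all $z^n$. Its total variation distance from $B^n$ is at most $2\varepsilon$.*

### B. Proof of Theorem 3

Fix a type $R$, and let $Q$ attain $\Psi(R)$.

*Upper bound.* By (O2), $g=R/Q$ is a test, and $\prod_ig(z_i)=e^{n\Psi(R)}$ on $T_R$. Assumption I-(b) gives $H(T_R)\le e^{-n\Psi(R)}$. Since $H$ is a model, (15) also gives $H(T_R)\le e^{-nD(R_X\|P_X)}$.

*Lower bound.* Define $R_{Y|X}$ arbitrarily where $R_X$ vanishes, and take

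$$W(x,j)=P_X(x)\Big[\big(1-\tfrac1n\big)R_{Y|X}(j|x)+\tfrac1{nc}\Big].$$

Then $\bar\lambda\le nc/\min_xP_X(x)$ and $nD(R\|W)\le nD(R_X\|P_X)+\log4$. On $T_R$, the function $\Lambda$ has the constant value $\Lambda_R=Q^n(T_R)/W^n(T_R)>0$. Take $K=\max\{1,\Lambda_R\}$.

We use the cyclic-shift argument of [19]. For $z^n\in T_R$, the numbers $\log\lambda(z_i)-\frac1n\log\Lambda_R$ sum to zero. Shifting cyclically to start just after a largest partial sum makes all partial sums nonpositive. Each prefix of length $k$ then has $\Lambda\le\Lambda_R^{k/n}\le K$. Hence at least a fraction $1/n$ of $T_R$ is unstopped.

The model of Lemma 2 therefore gives $T_R$ mass at least

$$\frac\theta nQ^n(T_R)=\frac p{n\bar\lambda}\min\{Q^n(T_R),W^n(T_R)\}\ge\frac{p\,e^{-n\Phi(R)}}{4n\bar\lambda(n+1)^{|\mathcal Z|}}.$$

Averaging these models over all types and all coordinate permutations gives $H^\circ$. ∎

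For any $Q\in\mathscr C$, (15) implies $\min\{Q^n(T_R),P^n(T_R)\}\le e^{-n\Phi(R)}$. The laws $H^\circ$, $Q^n$, and $P^n$ are constant on type classes, so

$$H^\circ(z^n)\ge n^{-C}\min\{Q^n(z^n),P^n(z^n)\}. \tag{19}$$

This does not require $P$ to be positive.

### C. Proof of Theorem 1

Write $\mathbb E_*$ and $\Pr_*$ for expectation and probability under $(R^*)^n$. For $H\in\mathscr C_n$, let $U=H/(Q^*)^n$. By (O1) and Assumption I-(b), $\mathbb E_*U\le1$. Substitution into (2) gives

$$D_\rho(P^n\|H)-nJ_1=\frac{\log\mathbb E_*U^{1-\rho}}{\rho-1}=\frac{\log\big(1+\rho(\rho-1)\mathbb E_*f_\rho(U)\big)}{\rho-1}. \tag{20}$$

For $\rho=1$ the right side is read as $\mathbb E_*f_1(U)$. In all cases it is an increasing function of $\mathbb E_*f_\rho(U)$, with value zero and slope $\rho$ at the origin.

Since $f_\rho$ is convex and decreasing, $\mathbb E_*f_\rho(U)\ge0$. Assumption I-(c) gives $Q^n\in\mathscr C_n$ for every $Q\in\mathscr C$. Hence $J_n=nJ_1$ and $M_n\le nM_1$, and $M_n=J_n$ if $Q^*$ is a model.

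Assume from now on that $Q^*$ is not a model, so that $J_1>0$. For $\rho=1$ we have $\Gamma=J_1$. For $\rho>1$, (16) gives $D(R^*\|Q^*)=J_1+\frac\rho{\rho-1}D(R^*\|P)$, so $\Gamma\ge J_1$. Thus $\Gamma\le0$ requires $\rho<1$.

In (17), take $Q=Q^*$ and $W=P_XR^*_{Y|X}$. Then $\log\lambda$ is bounded and $\mathbb E_{R^*}\log\lambda=-\Gamma$.

*a) Upper bound for $\Gamma>0$.* Let $\log K=np\Gamma/4$, and draw $Z^n\sim(R^*)^n$ independently of $A$. The sum $\sum_i1\{i\in A\}\log\lambda(Z_i)$ has mean $-4\log K$. Each sum $\sum_{i\le k}1\{i\notin A\}\log\lambda(Z_i)$ has nonpositive mean. Hoeffding's inequality and a union bound over $k$ give $\kappa>0$ such that, for large $n$,

$$\mathbb E_*[1-V]\le e^{-\kappa n},\qquad\varepsilon\le e^{-\kappa n}.$$

Let $\delta=e^{-\nu n}$, with $\nu>0$ to be chosen. Mix the model of Lemma 3 with $H^\circ$, giving $H^\circ$ weight $\delta$, and let $U$ correspond to this mixture.

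On $\{V\ge1/2\}$ we have $U\ge(1-\delta)V/(1+\varepsilon)\ge1/4$ for large $n$. Since $f_\rho$ is decreasing, and Lipschitz on $[1/4,1]$, there $f_\rho(U)\le O(\delta+\varepsilon+1-V)$. The expectation of this bound is exponentially small.

The event $\{V<1/2\}$ has probability at most $2e^{-\kappa n}$, and (19) gives $U\ge\delta n^{-C}\min\{1,P^n/(Q^*)^n\}$. If $\rho\le1$, then $f_\rho(U)\le O(n)$, so this event contributes at most $O(ne^{-\kappa n})$. If $\rho>1$, we use

$$\mathbb E_*\big[((Q^*)^n/P^n)^{\rho-1}\big]=e^{-n(\rho-1)J_1} \tag{21}$$

to bound its contribution by

$$O\Big((n^C/\delta)^{\rho-1}\big(e^{-\kappa n}+e^{-n(\rho-1)J_1}\big)\Big).$$

This is exponentially small for small $\nu$. By (20), $M_n-J_n\le e^{-\Omega(n)}$. The model used is within $2\varepsilon+\delta$ of $B^n$ in total variation.

*b) Lower bound for $\Gamma>0$.* Choose $x_0$ with $u_0=P_X(x_0)/Q^*_X(x_0)<1$. For any model $H\in\mathscr C_n$, some $z^n$ with input $(x_0,\dots,x_0)$ has $U(z^n)\le u_0^n\le u_0$. The function $\psi(u)=f_\rho(u)+(u-1)/\rho$ is nonnegative, and strictly decreasing on $(0,1]$. As $\mathbb E_*U\le1$,

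$$\mathbb E_*f_\rho(U)\ge\mathbb E_*\psi(U)\ge\big(\min_zR^*(z)\big)^n\psi(u_0).$$

Hence $M_n-J_n\ge e^{-O(n)}$.

*c) Upper bound for $\Gamma=0$.* Under $R^*$, $\log\lambda$ has mean zero. Its variance $\sigma^2$ is positive because $Q^*\ne W$. Take $\log K=2\sigma\sqrt n$. By the central limit theorem, the probability that $\log\Lambda(Z_A)\le-4\sigma\sqrt n$ has a positive limit. Given $A$ and $Z_A$, Kolmogorov's maximal inequality shows that $Z_{A^c}$ is unstopped with probability at least $3/4$.

For the model of Lemma 3, $\mathbb E_*U^{1-\rho}\ge\mathbb E_*V/(1+\varepsilon)$ is therefore bounded away from zero. By (20), $M_n-J_n=O(1)$.

*d) Lower bounds for $\Gamma\le0$.* For any model $H\in\mathscr C_n$,

$$\mathbb E_*[U\Lambda]=\sum_{z^n}H(z^n)\frac{(R^*_X)^n(x^n)}{P_X^n(x^n)}=1.$$

Fix $T>0$. Applying Hölder's inequality on $\{\Lambda\le T\}$ and Jensen's inequality on its complement gives

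$$\mathbb E_*U^{1-\rho}\le\Pr\nolimits_*(\Lambda\le T)^\rho+T^{\rho-1}. \tag{22}$$

If $\Gamma=0$, take $T=n$. The right side tends to $2^{-\rho}$, so $\liminf(M_n-J_n)\ge\frac\rho{1-\rho}\log2$. If $\Gamma<0$, take $T=e^{n|\Gamma|/2}$. Both terms are exponentially small, so $M_n-J_n=\Omega(n)$. The bound $M_n\le nM_1$ completes the proof. ∎

*Proof of Remark 1.* Let $Q^{\rm kl}$ minimize $D(Q\|P)$ over $\mathscr C$. It is unique and positive. It is not a model, so $P\notin\mathscr C$. For $\rho<1$ and $t=\rho/(1-\rho)$, identity (16) gives

$$D(R^*\|Q^*)+tD(R^*\|P)=J_1\le\min\{tD(Q^{\rm kl}\|P),\,D(P\|Q^{\rm kl})\}.$$

As $\rho\to0$, $D(R^*\|Q^*)\to0$ while $D(R^*\|P)\le D(Q^{\rm kl}\|P)$. Hence $R^*\to Q^{\rm kl}$ and $\Gamma\to-D(Q^{\rm kl}_X\|P_X)<0$. As $\rho\to1$, $R^*\to P$, so eventually $\Gamma>0$ by Pinsker's inequality.

By uniqueness, $Q^*$ is continuous in $\rho\in(0,1)$, and so is $\Gamma$. Let $\rho_0$ be the largest zero of $\Gamma$. If $Q^*$ is a model, then $\Gamma$ is the conditional divergence between $R^*_{Y|X}$ and $Q^*_{Y|X}$, which is positive because $Q^*\ne P$. So $Q^*$ is not a model when $\Gamma\le0$, nor, by continuity, just above $\rho_0$. ∎

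### D. Proof of Theorem 2

*The rate.* For $\rho\ge1$, (9) follows from Theorem 1. The model $H^\circ$ is within $O(\log n)$ of optimal by (19)–(21). For $\rho=1$, use $\mathbb E_{P^n}\log(1+(Q^*)^n/P^n)\le\log2$ in place of (21).

For $\rho<1$, Hölder's inequality gives

$$\sum_{z^n\in T_R}P^n(z^n)^\rho H(z^n)^{1-\rho}\le P^n(T_R)^\rho H(T_R)^{1-\rho},$$

with equality for permutation-invariant $H$. By Theorem 3 and (15), both $M_n$ and $D_\rho(P^n\|H^\circ)$ equal

$$n\min_{R\text{ a type}}\Big\{\Phi(R)+\frac\rho{1-\rho}D(R\|P)\Big\}+O(\log n).$$

Every law $R$ has a type $R'$ with $\|R-R'\|_1\le|\mathcal Z|/n$. Passing from $R$ to $R'$ changes entropies, and divergences from fixed positive laws, by $O(\frac{\log n}n)$.

To handle $\Psi$, let $Q$ attain $\Psi(R)$, fix a positive $Q_0\in\mathscr C$, and put $\widehat Q=(1-\frac1n)Q+\frac1nQ_0$. Since $|\log\widehat Q|=O(\log n)$,

$$\Psi(R')\le D(R'\|\widehat Q)\le D(R\|\widehat Q)+O\big(\tfrac{\log n}n\big)\le\Psi(R)+O\big(\tfrac{\log n}n\big).$$

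This estimate holds for any two laws that close, so $\Psi$ is continuous and the minimum in (9) is attained. Formula (9) and Remark 2 follow.

*Strict gain.* Suppose $M_1>J_1$. The claim is immediate for $\rho\ge1$. For $\rho<1$, let $Q$ attain $M_1$ and put $R=R_Q$. By (16), $M_1=D(R\|Q)+\frac\rho{1-\rho}D(R\|P)$, so it suffices to show $D(R\|Q)>\Phi(R)$. The weak inequality holds because $Q$ is a feasible model.

If $D(R\|Q)=\Psi(R)$, then (O2) and (O1) give $Q=Q^*$. If $D(R\|Q)=D(R_X\|P_X)$, then $R_{Y|X}=Q_{Y|X}$, so $P/Q$ depends only on $x$, and $Q=P$. Both conclusions contradict $M_1>J_1$.

*KL-divergence.* Let $H\in\mathscr C_n$ be a model with coordinate marginals $H_i$. The constant $1$ is a test, so Assumption I-(b) gives $\mathbb E_{H_i}g\le1$ for every test $g$. If $H_i\notin\mathscr C$, a separating linear functional, shifted to be positive and rescaled, would be a test violating this. So each $H_i$ is a feasible model, and $D(H\|P^n)\ge\sum_iD(H_i\|P)\ge nM_1$. A product attains equality. ∎

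### E. Proof of Lemma 2

Let $\tau=\tau(z^m)$ be the number of coordinates that $\widetilde Q$ draws from $Q$. Then $\Lambda(z^\tau)\le K\bar\lambda$ and

$$\widetilde Q(z^m)=\Lambda(z^\tau)\prod_{k\le\tau}W(z_k)\prod_{k>\tau}B(z_k).$$

The two products together form a law all of whose successive conditionals are models, so its input marginal is $P_X^m$. Thus $\widetilde Q_X\le K\bar\lambda P_X^m$, and the same bound holds for prefixes.

Given $x^{k-1}$, put $L=\widetilde Q_X(x^{k-1})/P_X^{k-1}(x^{k-1})$, so that $\theta L\le p$. Let $\pi$ be the $\widetilde Q$-probability of $\{\tau\ge k\}$ given $x^{k-1}$, with $\pi=0$ if $L=0$. Under $\widetilde Q$, the conditional law of $x_k$ given $x^{k-1}$ is $P_X+\pi(Q_X-P_X)$. Define

$$\eta=\frac{\theta L\pi}{1-\theta L}\in\Big[0,\frac p{1-p}\Big],\qquad N(\cdot|z^{k-1})=B-\eta(Q-B).$$

Since $Q'=B-\frac p{1-p}(Q-B)$, the law $N$ is adaptive. Its conditionals depend only on $x^{k-1}$, and

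$$P_X^k(x^k)-\theta\widetilde Q_X(x^k)=\big[P_X^{k-1}(x^{k-1})-\theta\widetilde Q_X(x^{k-1})\big]\cdot\big[P_X-\eta(Q_X-P_X)\big](x_k).$$

Induction on $k$ gives $(1-\theta)N_X=P_X^m-\theta\widetilde Q_X$. ∎

### F. Proof of Lemma 3

The starting point is the decomposition $B^n=\mathbb E_A[Q^A\otimes(Q')^{A^c}]$. We alter each term on an event of small mass and then repair the input marginal exactly.

Fix $A$, and let $\widetilde Q$ and $N$ be the laws of Lemma 2 on the coordinates $A^c$. Define

$$\varphi(x_A)=\frac1{P_X^A(x_A)}\sum_{j_A}Q^A(z_A)\,1\{\Lambda(z_A)\le K^{-2}\}.$$

Since $Q^A=\Lambda W^A$ and $W$ is a model, $\varphi\le K^{-2}=\varepsilon\theta$. Put $u=\varphi/(\varepsilon\theta)\in[0,1]$, and consider two laws.

- $H^1_A$ draws $z_A$ from $Q^A$. It then draws $z_{A^c}$ from $\widetilde Q$ if $\Lambda(z_A)\le K^{-2}$, and from $(Q')^{A^c}$ otherwise.
- $H^2_A$ draws $z_A$ from $B^A$. It then draws $z_{A^c}$ from $u(x_A)\big[\theta(Q')^{A^c}+(1-\theta)N\big]+(1-u(x_A))B^{A^c}$.

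Both are adaptive when $A$ is listed first, so both belong to $\mathscr C_n$. By Lemma 2, their input marginals are

$$(H^1_A)_X=Q_X^A\otimes(Q'_X)^{A^c}+\varphi P_X^A\otimes\big(\widetilde Q_X-(Q'_X)^{A^c}\big),$$

$$(H^2_A)_X=P_X^n-u\theta P_X^A\otimes\big(\widetilde Q_X-(Q'_X)^{A^c}\big).$$

As $\varepsilon u\theta=\varphi$, the last terms cancel in $H^1_A+\varepsilon H^2_A$. Since $\mathbb E_A[Q_X^A\otimes(Q'_X)^{A^c}]=P_X^n$, the law

$$H=\frac{\mathbb E_A[H^1_A+\varepsilon H^2_A]}{1+\varepsilon}\in\mathscr C_n$$

is a model. On the event in (18), $H^1_A(z^n)=Q^n(z^n)$, which proves the lower bound.

Finally, $H^1_A$ differs from $Q^A\otimes(Q')^{A^c}$ only on an event of probability at most $K^{-2}\le\varepsilon$. The laws $H_A^2$ have total weight at most $\varepsilon$. This gives the total variation bound. ∎

### G. Proof of Lemma 1

Assumption I-(a) is immediate in each case. For family a), note that the convex hull of a compact set in finite dimension is compact.

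*a) Linear inequalities.* Assumption I-(b) follows by integrating out coordinates in reverse order and then taking mixtures. For I-(c), let $B$ be the positive, strictly feasible model. For small $p$, the law $Q'=(B-pQ)/(1-p)$ lies in $\mathscr C$ for every $Q$. Laws with conditionals in $[Q,Q']$ belong to $\mathscr C_n$ by definition.

*b) Linear equalities.* Put $\mathbf a=\mathbb E_B\mathbf F$. By linear programming duality, each test satisfies $g_i\le\langle\boldsymbol\mu_i,\mathbf F\rangle$ for some $\boldsymbol\mu_i$ with $0\le\langle\boldsymbol\mu_i,\mathbf a\rangle\le1$. Then (4) gives $\mathbb E_H\prod_ig_i(Z_i)\le\prod_i\langle\boldsymbol\mu_i,\mathbf a\rangle\le1$.

For I-(c), take $p=\frac12\min_zB(z)$ and $Q'=(B-pQ)/(1-p)$. Under every law in $[Q,Q']$, the mean of $\mathbf F$ is $\mathbf a$. Integrating out the coordinates from last to first gives (4).

*c) Independence.* Note that $\langle P_S,\mathbf r(x)\rangle=1$ for all $x$. Hence every $\mu\ge0$ with $\sum_x\mu(x)\mathbf r(x)=\mathbf 1$ is a law on $\mathcal X$, and pairing it with a fixed label $j$ gives a member of $\mathscr C$. Linear programming duality then shows that every test satisfies

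$$g(x,j)\le\langle\mathbf b_j,\mathbf r(x)\rangle \tag{23}$$

for some vectors with $\langle\mathbf b_j,\mathbf 1\rangle\le1$. Adding nonnegative multiples of $P_S$, we may assume $\langle\mathbf b_j,\mathbf 1\rangle=1$. By (5), a product of such upper bounds has expectation exactly one under any $H\in\mathscr C_n$. This proves I-(b).

For I-(c), take $p=\frac12\min_xP_X(x)$, $B=P_X\otimes Q_Y$, and $Q'=(B-pQ)/(1-p)\ge0$. Every $Q''\in[Q,Q']$ satisfies $\sum_xQ''(x,j)\mathbf r_s(x)=Q_Y(j)$. For a law with conditionals in this segment, summing over $x_n,\dots,x_1$ shows that the left side of (5) equals $\prod_iQ_Y(j_i)$ for every $s^n$. Averaging over $s^n\sim P_S^n$ identifies this value with $H_Y(j^n)$. ∎

### H. Proof of Theorem 4

*a) Lower bounds.* Let $\mathbf b_1,\dots,\mathbf b_c\in\mathcal B$, and let $h$ satisfy (11). Since each portfolio sums to one,

$$\mathbb E\prod_i\langle\mathbf b_{\widehat Y_i},\mathbf r(X_i)\rangle=\sum_{j^n,s^n}\Pr(\widehat Y^n=j^n\mid S^n=s^n)\prod_i\mathbf b_{j_i,s_i}\le1+\alpha\max_j\|\mathbf b_j\|_1^n.$$

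The left side bounds the mean of $h(Y^n|X^n)\prod_i\big[\langle\mathbf b_{Y_i},\mathbf r(X_i)\rangle/\mathbf y_{Y_i}(X_i)\big]$. Jensen's inequality yields

$$M_n(\alpha)\ge n\,\mathbb E\log\langle\mathbf b_Y,\mathbf r(X)\rangle-\log\big(1+\alpha\max_j\|\mathbf b_j\|_1^n\big). \tag{24}$$

Portfolios in $\mathbf\Delta_d$ give the lower bound in (14).

Let $\mathcal L$ be the span of the support of $\mathbf r(X)$. It contains $\mathbf 1=\mathbb E\,\mathbf r(X)$, so projecting a portfolio orthogonally onto $\mathcal L$ preserves its sum and its return. On $\mathcal L$, the map $\mathbf b\mapsto\mathbb E|\langle\mathbf b,\mathbf r(X)\rangle|$ is a norm. Hence for some $\beta$,

$$\|\mathbf b\|_1\le\beta\,\mathbb E|\langle\mathbf b,\mathbf r(X)\rangle|,\qquad\mathbf b\in\mathcal L. \tag{25}$$

Thus $\|\mathbf b\|_1\le\beta$ on $\mathcal B\cap\mathcal L$, and (24) proves (iii). In particular, $M_n(0)\ge n\omega_\pm$.

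*b) Positive tolerance.* Let $(\mathbf b_j)$ attain $\omega_+$, and put $q_j(x)=\mathbf y_j(x)/\langle\mathbf b_j,\mathbf r(x)\rangle$, with $q_j=0$ where $\mathbf y_j=0$. A log-optimal portfolio $\mathbf b\in\mathbf\Delta_d$ for nonnegative returns $\mathbf r$ satisfies $\mathbb E[\mathbf r_s/\langle\mathbf b,\mathbf r\rangle]\le1$ for every $s$ [17, Thm. 16.2.1]. Applied conditionally on $Y=j$, this gives

$$\mathbb E[q_j(X)\mathbf r_s(X)]\le P_Y(j). \tag{26}$$

Let $L(x^n)=\prod_i\sum_jq_j(x_i)$. Averaging (26) over $s\sim P_S$ and summing over $j$ shows that $\mathbb EL\le1$. With $\gamma=\alpha/(2+\alpha)$, define the classifier

$$h(j^n|x^n)=\frac{\gamma\prod_iq_{j_i}(x_i)}{1+L(x^n)}+\Big(1-\frac{\gamma L(x^n)}{1+L(x^n)}\Big)P_Y^n(j^n). \tag{27}$$

By (26), every $\Pr(\widehat Y^n=j^n\mid S^n=s^n)$ lies between $(1-\gamma)P_Y^n(j^n)$ and $(1+\gamma)P_Y^n(j^n)$. Since $(1+\gamma)/(1-\gamma)=1+\alpha$, condition (11) holds. Keeping only the first term of (27),

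$$M_n(\alpha)\le n\omega_++\log(1/\gamma)+\mathbb E\log(1+L)\le n\omega_++\log(2/\gamma).$$

This proves (ii).

*c) Exact parity for finite $\mathcal X$.* Discard inputs of probability zero, and let $Q$ attain $\Psi(P)$. By (O2) and (23), $\Psi(P)=\mathbb E_P\log(P/Q)\le\omega_\pm$. By (19), for $n\ge2$,

$$M_n(0)\le C\log n+n\Psi(P)+\mathbb E_{P^n}\log\Big(1+\frac{Q^n}{P^n}\Big)\le n\omega_\pm+C\log n+\log2. \tag{28}$$

If $P$ is positive, Theorem 1 with $J_1=\Psi(P)$ improves this to $n\omega_\pm+e^{-\Omega(n)}$.

*d) Exact parity for general $\mathcal X$.* Since $\mathbf r$ and $\mathbf y$ are bounded, there is a finite partition of $\mathcal X$ on whose cells each of their coordinates varies by at most $1/k$. Let $X^{(k)}$ be the cell containing $X$. The problem with input $X^{(k)}$ has returns $\mathbf r^{(k)}=\mathbb E[\mathbf r(X)|X^{(k)}]\in\mathcal L$. Call its rate $\omega_\pm^{(k)}$.

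A fair classifier for that problem is fair for the original one, so (28) gives

$$\limsup_nM_n(0)/n\le\omega_\pm^{(k)}+I(X;Y|X^{(k)}).$$

The last term tends to zero as $k\to\infty$, by uniform continuity of entropy on $\mathbf\Delta_c$.

Let $\mathbf b\in\mathcal L$ be a portfolio with $\langle\mathbf b,\mathbf r^{(k)}\rangle\ge0$ almost surely. By (25), $\|\mathbf b\|_1\le\beta(1+\|\mathbf b\|_1/k)$, so $\|\mathbf b\|_1\le2\beta$ for $k\ge2\beta$. With $\xi=2\beta/k$, the portfolio $\mathbf b'=(\mathbf b+\xi P_S)/(1+\xi)$ satisfies

$$\langle\mathbf b',\mathbf r(X)\rangle\ge\frac{\langle\mathbf b,\mathbf r^{(k)}\rangle}{1+\xi}\ge0\quad\text{almost surely}.$$

Hence $\omega_\pm^{(k)}\le\omega_\pm+\log(1+\xi)$. Letting $k\to\infty$ proves (i). ∎
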